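\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Complexity of $gH$-Gradient Methods for Interval-Valued Multiobjective Optimization Problems:\\ A Phase Transition at Condition Number $3+2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how many generalized Hukuhara ($gH$) gradients are needed, in high dimension, to compute an $\epsilon$-Pareto critical point that dominates the starting point of a smooth convex interval-valued multiobjective problem. Let $\kappa\ge2$ be the condition number of the endpoint functions. The answer is of order $\log(1/\epsilon)$ if $\kappa<3+2\sqrt2$, of order $1/\epsilon$ if $\kappa=3+2\sqrt2$, and of order $1/\epsilon^2$ if $\kappa>3+2\sqrt2$. An anchored steepest descent method is optimal up to an absolute constant, uniformly in $\kappa$. The lower bound covers all randomized methods that use exact $gH$-derivatives of every order and objective values of any precision independent of the dimension. Above the threshold, strong convexity therefore does not improve on the nonconvex rate, and no conjugate gradient, quasi-Newton or Newton method of this kind has a better order of complexity than steepest descent. For the Polak--Ribi\`ere--Polyak, Hestenes--Stiefel and Liu--Storey methods, this already happens on quadratics and in exact arithmetic.
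\end{abstract}

\section{Introduction}
A {\it multiobjective optimization problem} (MOP) asks for a compromise among several criteria. A descent method takes a given design and improves it in every criterion until no common direction of improvement can be detected. Different starting designs then lead to different compromises.

When each criterion is known only up to an interval, one obtains an {\it interval-valued multiobjective optimization problem} (IVMOP). The role of the gradient is then played by the generalized Hukuhara gradient, or $gH$-gradient, whose entries are intervals. Steepest descent (SD), {\it nonlinear conjugate gradient methods} (NCGMs) and the Newton method have all been rebuilt on this object.

The reason to prefer an NCGM or the Newton method to SD is speed. In this work, we ask how fast any method based on $gH$-derivatives can be, and we answer the question for smooth convex problems. We first review what is known.

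\subsection{Literature Survey}
The SD method for MOPs is due to Fliege and Svaiter \cite{FS}. Fliege et al.\ \cite{FVV} showed that it has the rates familiar from scalar optimization; see also Zeng et al.\ \cite{ZDH}. In particular, it converges linearly on strongly convex problems, whatever the condition number. Lucambio P\'erez and Prudente \cite{LP} carried NCGMs, including the analysis of Gilbert and Nocedal \cite{GN}, over to vector optimization.

For IVMOPs, Mondal and Ghosh \cite{MG} introduced an SD method based on the $gH$-difference of Stefanini \cite{St}. Mondal et al.\ \cite{MGLL} then treated NCGMs with the Fletcher--Reeves, conjugate descent and Dai--Yuan parameters. Our starting point is the article of Mondal, Ghosh, Peng and Zhao \cite{MGPZ}. They proved global convergence of the Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) and Liu--Storey (LS) methods, without a rate, and compared them with SD numerically. They also asked whether hybrid, quasi-Newton or second-order methods bring further gains, and pointed to the difficulty of a Newton method under general strong convexity. A Newton method under a positive definiteness condition on the $gH$-Hessian is given in \cite{MGK}, and a proximal gradient method in \cite{JS}. We know of no published lower complexity bound in this setting.

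We borrow several ideas from other areas. Our upper bound combines Nadler's iteration for set-valued contractions \cite{Na} with Halpern's anchoring \cite{Ha}. Rates for anchoring with single-valued maps are given in \cite{SS} in the nonexpansive case, and in \cite{Di,BCL} for Lipschitz constants on both sides of one. Lower bounds through a chain that is revealed one link at a time go back to \cite{NY,Ne}. Hiding the links in random directions, and making them flat near zero, is a technique from \cite{WS,CDHS}. Finally, the number $3+2\sqrt2$ is known in matrix analysis as the largest bound on the condition numbers of positive definite matrices $X,Y$ below which $XY+YX$ must be positive definite \cite{Str}.

\subsection{Motivation and Work Done}
Experience with MOPs suggests that strongly convex IVMOPs can be solved at a linear rate, and that conjugate directions improve this rate. We show that both expectations fail once the condition number exceeds $3+2\sqrt2\approx5.83$.

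Let the endpoint functions be $\mu$-strongly convex with $L$-Lipschitz gradients, let $\Delta$ bound the initial optimality gap of one of them, and let $\epsilon$ be the tolerance for criticality. Put
\[
\kappa:=\frac L\mu,\qquad \theta:=\sqrt2\,\frac{L-\mu}{L+\mu},\qquad Z:=\frac{\sqrt{L\Delta}}{\epsilon},
\]
so that $\theta=1$ exactly when $\kappa=3+2\sqrt2$. Define
\begin{equation}\label{Gamma}
\Gamma:=\begin{cases}
\dfrac{\log\bigl(1+(1-\theta)Z\bigr)}{1-\theta}&\text{if }\theta<1,\\[8pt]
Z+(\theta-1)Z^2&\text{if }\theta\ge1.
\end{cases}
\end{equation}
For $2\le\kappa\le\infty$ and $Z\ge1$, we prove the following, with absolute constants.
\begin{enumerate}
\item[(i)] An anchored SD method finds an $\epsilon$-critical point that dominates the starting point with $O(\Gamma)$ evaluations of the $gH$-gradients (Theorem \ref{upper}).
\item[(ii)] The PRP, HS and LS methods, all other NCGMs of the same form, and the Newton method need $\Omega(\Gamma)$ iterations on one explicit problem that is quadratic on its level set (Theorem \ref{cg}).
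\item[(iii)] Every randomized method that uses $gH$-derivatives of any order and objective values of finite precision needs $\Omega(\Gamma)$ queries in high dimension (Theorem \ref{lower}). Hence the complexity of the problem is of order $\Gamma$ (Theorem \ref{main}).
\end{enumerate}
The cause is that a $gH$-partial derivative does not record which endpoint function produced which end of the interval. This multiplies the contraction factor of SD by $\sqrt2$. Our lower bound shows that, once the factor exceeds one, no method can make up for the missing information.

\subsection{Delineation}
Section \ref{prelim} fixes the problem and the model of computation. The anchored method is described in Section \ref{method} and analyzed in Section \ref{analysis}. Section \ref{bounds} contains the lower bounds and the main theorem. Section \ref{conclusion} closes with some open questions.

\section{Preliminaries}\label{prelim}
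In this section, we collect the notation and state the computational task. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

\subsection{Interval Analysis}
For compact intervals, $[a,b]\preceq[c,d]$ means that $a\le c$ and $b\le d$. An interval-valued function (IVF) is a map $\Phi=[\phi^-,\phi^+]$ on $\mathbb R^n$ with $\phi^-\le\phi^+$. If its endpoint functions are differentiable, its $gH$-partial derivatives are
\[
\partial^{gH}_j\Phi(x)=\bigl[\min\{\partial_j\phi^-(x),\partial_j\phi^+(x)\},\ \max\{\partial_j\phi^-(x),\partial_j\phi^+(x)\}\bigr].
\]
We identify the $gH$-gradient $\nabla_{gH}\Phi(x)$ with the box $\prod_j\partial_j^{gH}\Phi(x)\subset\mathbb R^n$. It contains $\nabla\phi^-(x)$ and $\nabla\phi^+(x)$. A $gH$-partial derivative of higher order is likewise the interval spanned by the corresponding partial derivatives of $\phi^-$ and $\phi^+$. Order two gives the $gH$-Hessian of \cite{MGK}.

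\begin{remark}
These formulas are the ones with which the algorithms of \cite{MG,MGLL,MGPZ,MGK} compute. We do not require in addition that $gH$-increments be approximated to first order by a linear IVF. For the width $W:=\phi^+-\phi^-$, that requirement would force $|\nabla W(x)^\top h|=\sum_j|\partial_jW(x)||h_j|$ for all $h$. It would thus exclude even $[\|x\|^2,2\|x\|^2]$ on $\mathbb R^2$.
\end{remark}

\subsection{Interval-Valued Multiobjective Optimization Problem}
Given IVFs $G_1,\dots,G_m$ and a starting point $x^0$, we consider the IVMOP
\begin{equation}\label{P}
\min_{x\in\mathbb R^n}G(x),\qquad G:=(G_1,\dots,G_m)^\top.
\end{equation}
Let $\mathcal E$ be the collection of the $2m$ endpoint functions, and let $0\le\mu<L$. The value $\mu=0$, that is, $\kappa=\infty$, stands for plain convexity.
\begin{framed}
\begin{assumption}\label{A1}
Every $f\in\mathcal E$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
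\end{assumption}
\begin{assumption}\label{A2}
At least one $f\in\mathcal E$ satisfies $f(x^0)-\inf f\le\Delta$.
\end{assumption}
\end{framed}
Let $C(x)$ be the convex hull of the boxes $\nabla_{gH}G_1(x),\dots,\nabla_{gH}G_m(x)$. Its support function is the function denoted by $\Psi\circ\Upsilon_x$ in \cite{MGPZ}. The SD direction is
\begin{equation}\label{v}
v(x):=\argmin_{v\in\mathbb R^n}\Bigl(\max_{g\in C(x)}g^\top v+\tfrac12\|v\|^2\Bigr).
\end{equation}
By the minimax theorem, $-v(x)$ is the element of least norm in $C(x)$, and the optimal value is $\xi(x)=-\frac12\|v(x)\|^2$. The algorithms of \cite{MGLL,MGPZ} declare $x$ Pareto critical when $|\xi(x)|$ is small, and their line searches keep every objective below its initial value. They therefore compute points of the following kind.

\begin{definition}
A point $x$ is an {\it $\epsilon$-solution} of the IVMOP \eqref{P} if $\|v(x)\|\le\epsilon$ and $G_i(x)\preceq G_i(x^0)$ for every $i$.
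\end{definition}

The dominance condition is what makes the task multiobjective. Without it, one could minimize the midpoint of $G_1$ and ignore all widths and all other objectives.

\begin{remark}\label{SD}
Since $\nabla f(x)\in C(x)$, we have $\nabla f(x)^\top v(x)\le-\|v(x)\|^2$ for all $f\in\mathcal E$. The SD step $x\mapsto x+v(x)/L$ thus lowers every $f$ by at least $\|v(x)\|^2/(2L)$. Hence SD finds an $\epsilon$-solution within $2Z^2$ steps, even without convexity.
\end{remark}

Replacing $G(x)$ by $aG(x^0+bx)$, with $a,b>0$, turns $(\mu,L,\Delta,\epsilon)$ into $(ab^2\mu,ab^2L,a\Delta,ab\epsilon)$ and preserves $\theta$ and $Z$. From now on we therefore assume that
\[
x^0=0,\qquad \mu=1-q,\qquad L=1+q,\qquad\text{where } q:=\theta/\sqrt2,
\]
and we remain free to prescribe the value of $\Delta$. With this normalization, Assumption \ref{A1} holds if and only if
\begin{equation}\label{qlip}
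x\mapsto x-\nabla f(x)\ \text{ is $q$-Lipschitz for every }f\in\mathcal E.
\end{equation}
Indeed, \eqref{qlip} is a rearrangement of the cocoercivity inequality which states that $f-\frac\mu2\|\cdot\|^2$ is convex with a $2q$-Lipschitz gradient \cite[Theorem 2.1.5]{Ne}.

\subsection{Model of Computation}
\begin{definition}\label{model}
A {\it query} at $x\in\mathbb R^n$ returns, exactly, all $gH$-partial derivatives of $G_1,\dots,G_m$ of order at least one that exist at $x$. A {\it $gH$-method with $Q$ queries and $B$ bits} knows $n,m,x^0,\mu,L,\Delta$ and $\epsilon$. It draws a random seed and receives a string of $B$ bits, which may depend in any way on $G$ and on the seed. It then makes at most $Q$ adaptive queries at arbitrary points and outputs a point.

For fixed $m$, the {\it complexity} $Q^*(\kappa,Z)$ is the least $Q$ with the following property. There is a finite $B$ such that, in every dimension $n$, some $gH$-method with $Q$ queries and $B$ bits outputs an $\epsilon$-solution with probability at least $\frac12$ on every problem satisfying Assumptions \ref{A1} and \ref{A2}.
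\end{definition}

The string accounts for objective values. It can list in advance the outcomes of all Armijo tests in a run, or all the values that the method will read, rounded to a fixed number of digits. Its length may depend on $\kappa$ and $Z$ in any way, but not on $n$.

\begin{remark}
Some restriction of this type is needed, because one exact real number can carry a whole gradient. A query gives $|\partial_jW(x)|$ for the width $W$ of an objective. Let $h_j:=2^{-j}/|\partial_jW(x)|$, with $h_j:=0$ if the derivative vanishes. For small $t$, about $n$ binary digits of $(W(x+th)-W(x))/t$ determine the signs of all $\partial_jW(x)$, and hence the gradients of both endpoint functions.
\end{remark}

\section{Anchored Steepest Descent Method}\label{method}
In this section, we describe a method that attains the bound \eqref{Gamma}. For an anchor $z\in\mathbb R^n$ and a weight $\tau\ge0$, define
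\[
v_\tau(x;z):=\argmin_{v\in\mathbb R^n}\Bigl(\max_{g\in C(x)}g^\top v+\tau(x-z)^\top v+\tfrac12\|v\|^2\Bigr).
\]
This is the subproblem \eqref{v} with one more linear term. The vector $-v_\tau(x;z)$ is the element of least norm in $C(x)+\tau(x-z)$. Below, $1/0$ is read as $+\infty$.

\begin{framed}
\noindent{\bf Algorithm 1} Anchored SD method for the IVMOP \eqref{P}
\begin{description}
\item[Step 1] (Initialization) Set $z:=x^0$. Set $N:=\lceil\min\{120Z,1/(1-\theta)\}\rceil$ if $\theta<1$, and $N:=\lfloor\min\{Z,1/(\theta-1)\}\rfloor$ if $\theta\ge1$.
\item[Step 2] (Anchored cycle) With $z^0:=z$ and $\tau_k:=2/(k+1)$, compute
\[
z^{k+1}:=z^k+\frac{v_{\tau_k}(z^k;z)}{1+\tau_k},\qquad k=0,\dots,N-1.
\]
\item[Step 3] (Termination check) If $\|v(z^N)\|\le\epsilon$, return $z^N$.
\item[Step 4] (Plain steps) If $\theta<1$, start from $x:=z^N$, repeat $x\leftarrow x+v(x)$ until $\|v(x)\|\le\epsilon$, and return $x$.
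\item[Step 5] (Anchor update) If $\theta\ge1$, choose $k\le N$ maximizing $\|z^k-z\|$, set $z\leftarrow\frac12(z+z^k)$, and go to {\bf Step 2}.
\end{description}
\end{framed}
The method is deterministic and uses only $gH$-gradients, so it is a $gH$-method with $B=0$.

\section{Convergence Analysis}\label{analysis}
In this section, we bound the number of queries made by Algorithm 1. Put $K(x):=x-C(x)$, so that $\|v(x)\|=\dist(x,K(x))$. The first lemma explains the role of $\theta$.

\begin{lemma}\label{K}
For all $x,x'\in\mathbb R^n$ and $u\in K(x)$, there is $u'\in K(x')$ with $\|u-u'\|\le\theta\|x-x'\|$.
\end{lemma}
\begin{proof}
Suppose first that $u\in x-\nabla_{gH}G_i(x)$, where $G_i=[f_1,f_2]$, and put $T_l(x):=x-\nabla f_l(x)$. Then $u_j=\lambda_jT_1(x)_j+(1-\lambda_j)T_2(x)_j$ for some $\lambda_j\in[0,1]$. Define $u'$ at $x'$ with the same weights. By \eqref{qlip},
\[
\|u-u'\|^2\le\|T_1(x)-T_1(x')\|^2+\|T_2(x)-T_2(x')\|^2\le2q^2\|x-x'\|^2.
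\]
A general $u\in K(x)$ is a convex combination of such points, and we take the same combination of the corresponding points $u'$.
\end{proof}

\begin{lemma}\label{step}
Let $\tau\ge0$, $d:=v_\tau(x;z)$ and $x^+:=x+d/(1+\tau)$. Then
\begin{enumerate}
\item[(i)] $f(x^+)+\frac\tau2\|x^+-z\|^2\le f(x)+\frac\tau2\|x-z\|^2$ for every $f\in\mathcal E$;
\item[(ii)] $\|v_\tau(x^+;z)\|\le\theta\|d\|/(1+\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The gradient of $F:=f+\frac\tau2\|\cdot-z\|^2$ at $x$ lies in $C(x)+\tau(x-z)$, so $\nabla F(x)^\top d\le-\|d\|^2$. As $L\le2$, we get
\[
F(x^+)-F(x)\le-\frac{\|d\|^2}{1+\tau}+\frac{(L+\tau)\|d\|^2}{2(1+\tau)^2}\le0.
\]
For (ii), write $-d=x-u+\tau(x-z)$ with $u\in K(x)$. Then $u=x^++\tau(x^+-z)$. Lemma \ref{K} gives $u'\in K(x^+)$ with $\|u-u'\|\le\theta\|d\|/(1+\tau)$, and $u-u'\in C(x^+)+\tau(x^+-z)$.
\end{proof}

\begin{lemma}\label{cycle}
Consider one execution of {\bf Step 2}, and let $D:=\max_{k\le N}\|z^k-z\|$. Then
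\begin{enumerate}
\item[(i)] $f(z^k)+\frac{\tau_N}2\|z^k-z\|^2\le f(z)$ for all $k\le N$ and $f\in\mathcal E$;
\item[(ii)] $\|v(z^N)\|\le20D/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\tau_k$ decreases, Lemma \ref{step}(i) shows that $f(z^k)+\frac{\tau_k}2\|z^k-z\|^2$ is nonincreasing in $k$. This gives (i).

Let $e_k:=\|v_{\tau_k}(z^k;z)\|$. Changing the weight from $\tau_k$ to $\tau_{k+1}$ translates the set $C(z^{k+1})+\tau_k(z^{k+1}-z)$ by at most $(\tau_k-\tau_{k+1})D$. Hence Lemma \ref{step}(ii) gives
\[
e_{k+1}\le\theta\,\frac{k+1}{k+3}\,e_k+\frac{2D}{(k+1)(k+2)}.
\]
The numbers $E_k:=(k+1)(k+2)e_k$ therefore satisfy $E_{k+1}\le\theta E_k+6D$, and $E_0=6\|z^1-z\|\le6D$. The choice of $N$ ensures that $\theta^k\le3$ for $k\le N$. Thus $E_N\le18(N+1)D$, and $\|v(z^N)\|\le e_N+\tau_ND\le20D/N$.
\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $Z\ge1$. Then Algorithm 1 returns an $\epsilon$-solution after at most $10^5\,\Gamma$ queries.
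\end{theorem}
\begin{proof}
By Lemmas \ref{step}(i) and \ref{cycle}(i) and convexity, every generated point $x$ satisfies $f(x)\le f(x^0)$ for all $f\in\mathcal E$. It remains to count the queries. Note that $\sqrt\Delta\le Z\epsilon$, because $L\ge1$.

Let $\gamma:=1-\theta>0$. Then $\mu>\frac14$, so all generated points lie within $\sqrt{8\Delta}$ of the minimizer of the function in Assumption \ref{A2}. Hence $D\le6Z\epsilon$ and
\[
\|v(z^N)\|\le120Z\epsilon/N\le\max\{1,120\gamma Z\}\,\epsilon.
\]
By Lemma \ref{step}(ii) with $\tau=0$, each plain step multiplies $\|v\|$ by at most $\theta\le e^{-\gamma}$. So there are at most $1+\gamma^{-1}\log(1+120\gamma Z)\le1+120\Gamma$ plain steps. The inequality $\log(1+t)\ge\frac12\min\{t,1\}$ gives $1\le\min\{Z,1/\gamma\}\le2\Gamma$, and so $N\le240\Gamma+1$. The total number of queries is at most $360\Gamma+3\le366\Gamma$.

Now let $\theta\ge1$. If a cycle does not end the run, then $D>N\epsilon/20$. By strong convexity and Lemma \ref{cycle}(i), the next anchor $z^+$ satisfies
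\[
f(z^+)\le f(z)-\tfrac18(2\tau_N+\mu)D^2\qquad\text{for all }f\in\mathcal E.
\]
Since $\tau_N\ge1/N\ge\theta-1$, we have $2\tau_N+\mu\ge2(\theta-1)+1-\theta/\sqrt2\ge\frac14$. Each such cycle therefore lowers every $f$ by at least $N^2\epsilon^2/12800$, and there are at most $12800Z^2/N^2$ of them. A cycle costs $N+1\le2N$ queries, so the total is at most $2N+25600Z^2/N$. Finally, $N\le\Gamma$ and $Z^2/N\le2\max\{Z,(\theta-1)Z^2\}\le2\Gamma$.
\end{proof}

\section{Lower Complexity Bounds}\label{bounds}
In this section, we show that Theorem \ref{upper} cannot be improved. It suffices to take $m=1$, because repeating an objective does not change $C(x)$. Throughout, we let
\[
\kappa\ge2,\qquad \ell:=\lfloor10^{-6}\,\Gamma\rfloor\ge1,
\]
and we normalize $\Delta=85\ell$. If $\ell=0$, the bounds below are empty.

\subsection{A Quadratic Chain}
For $\alpha\in[\frac15,\frac35]$, put $\omega:=(1-\alpha)/\alpha$ and $A:=\bigl(\sum_{s=0}^{\ell-1}\omega^{2s}\bigr)^{1/2}$.

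\begin{lemma}\label{param}
There is $\alpha\in[\frac15,\frac35]$ such that $\sqrt2\alpha<q$ and $\epsilon\le1/(50A)$.
\end{lemma}
\begin{proof}
The first condition means $\alpha<\theta/2$. Since $\epsilon=\sqrt{85L\ell}/Z\le14\sqrt\ell/Z$, the second follows from $700\sqrt\ell A\le Z$. As $\kappa\ge2$ gives $\theta>\frac25$, by continuity it suffices to prove that $700\sqrt\ell A<Z$ at $\alpha=\min\{\theta/2,\frac35\}$.

Let $\theta\ge1$. Then $\omega\le1$, so $A^2\le\ell$. Moreover, $1-\omega^2\ge\theta-1$: for $\theta\le\frac65$ we have $1-\omega=2(\theta-1)/\theta$, and otherwise $1-\omega^2=\frac59$. Hence $(\theta-1)A^2\le1$. By \eqref{Gamma}, either $\ell\le2\cdot10^{-6}Z$ or $\ell\le2\cdot10^{-6}(\theta-1)Z^2$. In both cases $\ell A^2\le2\cdot10^{-6}Z^2<Z^2/700^2$.

Let $\gamma:=1-\theta>0$. Then $\omega=1+2\gamma/\theta\le e^{5\gamma}$, so $\sqrt\ell A\le\ell e^{5\gamma\ell}$. The claim follows from
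\[
1+700\gamma\ell e^{5\gamma\ell}\le e^{705\gamma\ell}<e^{\gamma\Gamma}=1+\gamma Z.\qedhere
\]
\end{proof}

We fix such an $\alpha$. The next lemma is the core of the construction. The numbers $-a_j$ and $-b_j$ will be the two ends of the $j$-th $gH$-partial derivative. When $\alpha>\frac12$, the quantity $A$ is bounded in $\ell$. The lemma then says that a violation of criticality can be pushed along the chain, but cannot be made small before the far end has moved.

\begin{lemma}\label{chain}
For $y_0:=1$ and real $y_1,\dots,y_{\ell+1}$, define, for $1\le j\le\ell$,
\[
a_j:=\alpha y_{j-1}-(1-\alpha)y_j,\qquad b_j:=4+\alpha y_{j+1}-(1+\alpha)y_j,\qquad \rho_j:=\max\{0,\min\{a_j,b_j\}\}.
\]
Then $\|\rho\|\ge\alpha/A-2|y_\ell|-2|y_{\ell+1}|$.
\end{lemma}
\begin{proof}
Changing one $y_j$ by $t$ changes $\rho$ by at most $((1+\alpha)^2+2\alpha^2)^{1/2}|t|\le2|t|$ in norm. So we may assume that $y_\ell=y_{\ell+1}=0$. Since $\alpha/A<1$, we may also assume that $\rho_j<1$ for all $j$. Then $b_j\ge1$ implies $a_j\le\rho_j$.

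We prove by backward induction on $j\in\{1,\dots,\ell\}$ that $y_j\le1$ implies $b_j\ge1$. First, $b_\ell=4$. Let $j<\ell$ and $y_j\le1$. If $y_{j+1}>1$, then $b_j\ge3$. Otherwise the induction hypothesis gives $a_{j+1}<1$, that is, $y_{j+1}>(\alpha y_j-1)/(1-\alpha)$. Therefore
\[
b_j>4-\frac{\alpha}{1-\alpha}-\frac{1-2\alpha^2}{1-\alpha}\,y_j\ge1,
\]
because both fractions lie in $(0,\frac32]$.

Let $i$ be the largest index in $\{0,\dots,\ell\}$ with $y_i\ge1$, so that $i<\ell$. For $i<j\le\ell$ we now have $a_j\le\rho_j$, which reads $\alpha y_{j-1}\le\rho_j+\omega\,\alpha y_j$. Iterating and using $y_\ell=0$, we obtain
\[
\alpha\le\alpha y_i\le\sum_{s=0}^{\ell-i-1}\omega^s\rho_{i+1+s}\le A\|\rho\|.\qedhere
\]
\end{proof}

We now realize this chain by two quadratics. Let $S,M$ be positive integers and $n:=(\ell+1)SM$. Divide the coordinates into $\ell+1$ {\it groups}, and each group into $S$ {\it cells} of $M$ coordinates. Write $x_{[j]}$ for the part of $x$ in group $j$. A {\it selection} picks one coordinate from every cell. Let $I_j$ be the set of the $S$ selected coordinates of group $j$, and let $w_j$ be its indicator vector divided by $\sqrt S$. Put
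\[
y_0:=1,\qquad y_j:=w_j^\top x,\qquad J:=\bigcup_{j\text{ even}}I_j,\qquad \varphi(t):=\frac\alpha2t^2,\qquad \psi(t):=\frac{4t}{\sqrt S}-\frac\alpha2t^2.
\]
With $j$ ranging over $1,\dots,\ell+1$, define
\begin{equation}\label{pair}
\begin{aligned}
p_1(x)&:=\sum_{\nu\notin J}\varphi(x_\nu)+\sum_{\nu\in J}\psi(x_\nu)+\alpha\sum_{j\text{ odd}}y_{j-1}y_j,\\
p_2(x)&:=\sum_{\nu\notin J}\psi(x_\nu)+\sum_{\nu\in J}\varphi(x_\nu)+\alpha\sum_{j\text{ even}}y_{j-1}y_j.
\end{aligned}
\end{equation}
We call the product $y_{j-1}y_j$ the {\it $j$-th link}. To any smooth pair $(p_1,p_2)$ we attach the functions $f_i:=\frac12\|\cdot\|^2-p_i$. The formulas for $gH$-derivatives and for $v(x)$ make sense for $f_1,f_2$ even where $f_1\le f_2$ fails. In particular, $|v_\nu(x)|$ is the distance from $0$ to the interval spanned by $\partial_\nu f_1(x)$ and $\partial_\nu f_2(x)$.

\begin{lemma}\label{quad}
The pair \eqref{pair} has the following properties.
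\begin{enumerate}
\item[(i)] $\|\nabla^2p_i\|\le\sqrt2\alpha$. This remains true if each link is multiplied by a constant $c_j\in[0,1]$.
\item[(ii)] $\|\nabla p_1(0)\|^2\le17\ell$.
\item[(iii)] $\|v(x)\|\ge1/(25A)-|y_\ell|-|y_{\ell+1}|$ for every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first two sums in $p_i$ have a diagonal Hessian with entries $\pm\alpha$. The vectors $w_j$ are eigenvectors of it, with alternating signs. The first link is linear, and the other links of $p_i$ involve disjoint pairs of groups. On the plane spanned by $w_{j-1},w_j$, for such a link $j$, the full Hessian is
$\alpha\left(\begin{smallmatrix}-1&c_j\\c_j&1\end{smallmatrix}\right)$,
which has norm at most $\sqrt2\alpha$. On the orthogonal complement of these invariant planes its norm is at most $\alpha$.

(ii) We have $\nabla p_1(0)=\alpha w_1+4\sum_{j\text{ even}}w_j$.

(iii) Let $j\le\ell$ with $\rho_j>0$. For $\nu\in I_j$ put $t_\nu:=\sqrt Sx_\nu$, so that the mean of $t_\nu$ over $I_j$ is $y_j$. The numbers $-\sqrt S\,\partial_\nu f_1(x)$ and $-\sqrt S\,\partial_\nu f_2(x)$ are, in some order,
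\[
a_j+(1-\alpha)(y_j-t_\nu)\qquad\text{and}\qquad b_j+(1+\alpha)(y_j-t_\nu).
\]
With $d_\nu:=y_j-t_\nu+\rho_j/2$, they are at least $(1-\alpha)d_\nu$ and $(1+\alpha)d_\nu$, respectively. Hence $\sqrt S|v_\nu(x)|\ge\frac25d_\nu$, this being trivial if $d_\nu\le0$. Averaging over $I_j$ and using the Cauchy--Schwarz inequality, we get $(\sum_{\nu\in I_j}v_\nu(x)^2)^{1/2}\ge\rho_j/5$. Thus $\|v(x)\|\ge\|\rho\|/5$, and Lemma \ref{chain} applies.
\end{proof}

To obtain a true IVF, and later to hide the links, we use standard logarithmic cutoffs. Fix $\delta\in(0,1)$ with
\begin{equation}\label{delta}
\sqrt2\alpha+72\delta\le\min\{q,\tfrac9{10}\}.
\end{equation}
For a sufficiently large $\lambda$, there is a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,-\lambda]$, $\chi=1$ on $[0,\infty)$ and $|\chi'|,|\chi''|\le\delta$. Suppose that smooth functions $h,u$ satisfy, at some point and for some $r>0$,
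\begin{equation}\label{hyp}
|h|\le r^2,\qquad\|\nabla h\|\le2r,\qquad\|\nabla u\|\le4/r,\qquad\|\nabla^2u\|\le4/r^2.
\end{equation}
At that point the product rule gives
\begin{equation}\label{cut}
\|\nabla(\chi(u)h)\|\le6r,\qquad\|\nabla^2(\chi(u)h)-\chi(u)\nabla^2h\|\le(16+16+4)\delta=36\delta.
\end{equation}
The same bounds hold with $1-\chi$ in place of $\chi$.

\begin{lemma}\label{ivf}
Let $h_1,h_2$ be $C^\infty$ functions with $h_i(0)=0$, $\|\nabla^2h_i\|\le\sqrt2\alpha+36\delta$ and $\|\nabla h_1(0)\|^2\le17\ell$. For every sufficiently large $R$, there is an IVF $G=[f_1,f_2]$ with $C^\infty$ endpoint functions such that
\begin{enumerate}
\item[(i)] Assumptions \ref{A1} and \ref{A2} hold;
\item[(ii)] $f_i$ and $\frac12\|\cdot\|^2-h_i$ differ by a constant on the ball $\|x\|\le R$;
\item[(iii)] $G(x)\preceq G(0)$ implies $\|x\|\le83\sqrt\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
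Let $R>2\max_i\|\nabla h_i(0)\|$, $u:=\log(\|x\|^2/R^2)-\lambda$ and $\tilde h_i:=(1-\chi(u))h_i$, with $\tilde h_i(0):=0$. Then $\tilde h_i=h_i$ on the ball, and $\tilde h_i$ has compact support. Outside the ball, \eqref{hyp} holds with $r=\|x\|$. By \eqref{cut}, $\|\nabla^2\tilde h_i\|\le\sqrt2\alpha+72\delta$ everywhere. Put
\[
f_1:=\tfrac12\|\cdot\|^2-\tilde h_1,\qquad f_2:=\tfrac12\|\cdot\|^2-\tilde h_2+\max(\tilde h_2-\tilde h_1).
\]
Then $f_1\le f_2$, and Assumption \ref{A1} follows from \eqref{qlip} and \eqref{delta}. Also, $f_1$ is $\frac1{10}$-strongly convex, so $f_1(x)-f_1(0)\ge\|x\|^2/20-\sqrt{17\ell}\,\|x\|$. This gives $f_1(0)-\inf f_1\le85\ell=\Delta$, as well as (iii).
\end{proof}

\subsection{Conjugate Gradient and Newton Methods}
For $m=1$, the Newton direction of \cite{MGK} at $x$ is the minimizer over $d\in\mathbb R^n$ of
\begin{equation}\label{newton}
\sum_j\max_{f\in\mathcal E}\bigl(\partial_jf(x)\,d_j\bigr)+\frac12\sum_{j,l}\max_{f\in\mathcal E}\bigl(\partial_j\partial_lf(x)\,d_jd_l\bigr).
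\end{equation}

\begin{theorem}\label{cg}
There is an IVF $G$ on $\mathbb R^{\ell+1}$ that satisfies Assumptions \ref{A1} and \ref{A2}, has strongly convex quadratic endpoint functions on a neighborhood of the level set $\{x:G(x)\preceq G(x^0)\}$, and has the following property. Suppose that the points $x^k$ stay in this level set, and that each $x^{k+1}-x^k$ is a linear combination of the SD and Newton directions at $x^0,\dots,x^k$. Then $\|v(x^k)\|>\epsilon$ for all $k<\lfloor10^{-6}\,\Gamma\rfloor$.
\end{theorem}
\begin{proof}
Take $S=M=1$, so that $y_j=x_j$. Apply Lemma \ref{ivf} to the pair \eqref{pair} with $R>83\sqrt\ell$. We claim that $x^k_j=0$ for all $j>k$. This holds for $k=0$.

Let $x$ be a point of the level set with $x_j=0$ for all $j>k$, and let $j\ge k+2$. One endpoint function has $j$-th partial derivative $(1-\alpha)x_j-\alpha x_{j-1}=0$. Hence $v_j(x)=0$, and the $j$-th term of the first sum in \eqref{newton} is nonnegative. Every mixed second derivative vanishes for at least one endpoint function, so all terms with $j\ne l$ in the second sum are nonnegative too. The diagonal terms contribute $\frac12(1+\alpha)\|d\|^2$. Replacing a nonzero $d_j$ by zero therefore strictly lowers \eqref{newton}. Thus both directions at $x$ are supported on the first $k+1$ coordinates, and the claim follows by induction.

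For $k<\ell$ we get $x^k_\ell=x^k_{\ell+1}=0$. Lemmas \ref{quad}(iii) and \ref{param} give $\|v(x^k)\|\ge1/(25A)>\epsilon$.
\end{proof}

Theorem \ref{cg} covers the directions $d^k=v(x^k)+\beta_kd^{k-1}$ of \cite{MGLL,MGPZ}, with arbitrary parameters $\beta_k$ and any step sizes that keep the iterates in the level set. In particular, it covers PRP, HS, LS and all their hybrid or restarted versions, with Wolfe or exact line searches. Objective values may be used here with infinite precision.

\subsection{Arbitrary $gH$-Methods}
A general method could move all coordinates at once. We prevent this by taking $M$ large. Selected and unselected coordinates then look alike to the method, while moving many unselected coordinates violates dominance.

\begin{theorem}\label{lower}
For every $B$ there is a dimension $n$ with the following property. For every $gH$-method with fewer than $\lfloor10^{-6}\,\Gamma\rfloor$ queries and $B$ bits, there is an IVF on $\mathbb R^n$ with $C^\infty$ endpoint functions, satisfying Assumptions \ref{A1} and \ref{A2}, on which the method outputs an $\epsilon$-solution with probability at most $\frac14$.
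\end{theorem}
\begin{proof}
We may assume that the method makes exactly $\ell-1$ queries. Put
\[
\eta:=\frac1{50000A\sqrt\ell},\qquad\eta_0:=\eta e^{-\lambda/2}.
\]
Choose $M\ge4/\eta_0^2$, and then $S$ so large that $2^{B+1}\ell(\ell+1)e^{-S\eta_0^2/8}\le\frac18$.

\smallskip
{\it Part 1: flattening the links.} For $2\le j\le\ell+1$, let
\[
r_j:=(y_{j-1}^2+y_j^2)^{1/2},\qquad R_j:=(1+\|x_{[j-1]}\|^2+\|x_{[j]}\|^2)^{1/2},\qquad u_j:=\log\frac{r_j^2}{\eta^2R_j^2}.
\]
Let $(\hat p_1,\hat p_2)$ be the pair \eqref{pair} with each of these links multiplied by $\chi(u_j)$, read as zero where $r_j=0$. The new link vanishes where $r_j\le\eta_0R_j$, so it is $C^\infty$. It equals the old link where $r_j\ge\eta R_j$.

Since $r_j\le R_j$, both $\log r_j^2$ and $\log R_j^2$ have gradients of norm at most $2/r_j$ and Hessians of norm at most $2/r_j^2$. Hence \eqref{hyp} holds for $h=y_{j-1}y_j$, $u=u_j$ and $r=r_j$. The links in one $\hat p_i$ depend on disjoint sets of coordinates. So \eqref{cut} and Lemma \ref{quad}(i) give $\|\nabla^2\hat p_i\|\le\sqrt2\alpha+36\delta$. Values and gradients at $0$ are unchanged, and therefore Lemma \ref{ivf} applies to $(\hat p_1,\hat p_2)$.

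By \eqref{cut} for $1-\chi$, the gradient of the $j$-th link has changed by at most $6\eta R_j$. Consequently,
\[
\sum_{i=1}^2\|\nabla\hat p_i(x)-\nabla p_i(x)\|^2\le36\eta^2(\ell+2\|x\|^2).
\]
The distance from $0$ to an interval changes by at most the larger displacement of its two ends. By Lemma \ref{quad}(iii), the SD direction $\hat v$ of the new pair satisfies
\begin{equation}\label{res}
\|\hat v(x)\|\ge\frac1{25A}-|y_\ell|-|y_{\ell+1}|-6\eta\sqrt{\ell+2\|x\|^2}.
\end{equation}

\smallskip
{\it Part 2: what a query reveals.} For $s\ge1$, define the {\it $s$-th truncation} of $(\hat p_1,\hat p_2)$ by deleting all links $j>s$ and removing all sets $I_j$ with $j>s$ from $J$. It depends on the selection only through $I_1,\dots,I_s$. Call a point $x$ {\it $s$-blind} if
\[
|w_j^\top x|\le\eta_0\|x_{[j]}\|\qquad\text{for all }j\ge s.
\]
We claim that, at an $s$-blind point $x$, the pair and its $s$-th truncation give the same answer to a query.

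Indeed, $r_j<\eta_0R_j$ for all $j>s$, so these links vanish near $x$. Near $x$, a coordinate $x_\nu$ outside the first $s$ groups then enters the pair only through $\varphi(x_\nu)$ in one function and $\psi(x_\nu)$ in the other. Truncation merely exchanges these two terms for some $\nu$. An exchange swaps the derivatives of the two endpoint functions with respect to $x_\nu$ alone, of each order, and leaves all other partial derivatives unchanged. The intervals spanned are the same, which proves the claim.

\smallskip
{\it Part 3: a random selection.} Select a coordinate uniformly from each cell, independently of the other cells and of the seed of the method. Fix $x$ and $j$, and let $x_c$ denote the part of $x$ in a cell $c$ of group $j$. Then $w_j^\top x=\sum_cX_c$, where the $X_c$ are independent, $|X_c|\le\|x_c\|/\sqrt S$ and $|\mathbb EX_c|\le\|x_c\|/\sqrt{SM}$. Hence
\[
|\mathbb E\,w_j^\top x|\le\|x_{[j]}\|/\sqrt M\le\eta_0\|x_{[j]}\|/2.
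\]
By Hoeffding's inequality \cite{Ho}, a sum of independent variables with $|X_c|\le\sigma_c$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum_c\sigma_c^2))$. Therefore
\begin{equation}\label{tail}
\mathbb P\bigl(|w_j^\top x|>\eta_0\|x_{[j]}\|\bigr)\le2e^{-S\eta_0^2/8}.
\end{equation}

For each of the $2^B$ strings, simulate the method, answering its $s$-th query by means of the $s$-th truncation. If the method is undefined on some sequence of answers, let it continue with the point $0$. Denote the simulated queries by $x^1,\dots,x^{\ell-1}$ and the simulated output by $x^\ell$. For a fixed string, $x^s$ depends only on the seed and on $I_1,\dots,I_{s-1}$. It is thus independent of $w_j$ for $j\ge s$. By \eqref{tail} and a union bound, with probability at least $\frac78$ the point $x^s$ is $s$-blind for every $s\le\ell$ and every string.

The simulations do not involve the radius $R$ of Lemma \ref{ivf}, and there are finitely many strings and selections. So we can fix one $R$, admissible for every selection, such that with probability at least $\frac78$ all simulated points have norm less than $R$. Let $G$ be the IVF that Lemma \ref{ivf} produces from $(\hat p_1,\hat p_2)$ with this $R$.

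\smallskip
{\it Part 4: the output.} With probability at least $\frac34$, both events of Part 3 occur. By Part 2 and induction on $s$, the true run on $G$ then coincides with the simulation for whichever string is supplied. Its output $x$ is $\ell$-blind and satisfies $\|x\|<R$.

If $G(x)\preceq G(0)$ fails, then $x$ is not an $\epsilon$-solution. Otherwise $\|x\|\le83\sqrt\ell$, so $|y_\ell|+|y_{\ell+1}|\le166\eta\sqrt\ell$. Now \eqref{res} and Lemma \ref{param} give
\[
\|v(x)\|\ge\frac1{25A}-900\eta\sqrt\ell>\frac1{50A}\ge\epsilon.
\]
The probability of success, averaged over the selections, is therefore at most $\frac14$. Hence it is at most $\frac14$ for some selection.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
For all $m\ge1$, $2\le\kappa\le\infty$ and $Z=\sqrt{L\Delta}/\epsilon\ge1$,
\[
\lfloor10^{-6}\,\Gamma\rfloor\le Q^*(\kappa,Z)\le10^5\,\Gamma.
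\]
In particular, for fixed $\kappa$ and $\epsilon\to0$,
\[
Q^*(\kappa,Z)=\begin{cases}
\Theta\bigl(\log(L\Delta/\epsilon^2)\bigr)&\text{if }\kappa<3+2\sqrt2,\\
\Theta\bigl(\sqrt{L\Delta}/\epsilon\bigr)&\text{if }\kappa=3+2\sqrt2,\\
\Theta\bigl(L\Delta/\epsilon^2\bigr)&\text{if }\kappa>3+2\sqrt2.
\end{cases}
\]
In the last case, SD with step size $1/L$ has the optimal order of complexity.
\end{theorem}
\begin{proof}
Combine Theorems \ref{upper} and \ref{lower} with \eqref{Gamma} and Remark \ref{SD}.
\end{proof}

\begin{remark}\label{endpoint}
The slowdown is due to the $gH$-gradient. Suppose that the $2m$ endpoint gradients are available as vectors, and replace $C(x)$ by their convex hull, which is a subset of $C(x)$. Lemmas \ref{K} and \ref{step} then hold with $q$ in place of $\theta$. So plain steps give an $\epsilon$-solution after $O(\kappa\log(2Z))$ evaluations for every finite $\kappa$, in agreement with \cite{FVV,ZDH}. At $\kappa=6$, for example, sorting each pair of partial derivatives into an interval raises the cost from $O(\log(1/\epsilon))$ to $\Theta(1/\epsilon^2)$.
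\end{remark}

\section{Conclusion and Future Directions}\label{conclusion}
We have determined the dimension-free complexity of smooth convex IVMOPs for methods based on $gH$-derivatives, up to absolute constants (Theorem \ref{main}). It changes from logarithmic to quadratic in $1/\epsilon$ at the condition number $3+2\sqrt2$, and Algorithm 1 is optimal on both sides of this threshold and across it. Above the threshold, the PRP, HS and LS methods cannot improve on the worst-case order of SD, even on quadratics (Theorem \ref{cg}). Neither can any other $gH$-method, of first or higher order (Theorem \ref{lower}). These worst-case statements do not contradict the gains observed on the test problems of \cite{MGPZ}. They do show that a faster guarantee needs more information, such as the endpoint gradients of Remark \ref{endpoint}, or further assumptions.

Several such assumptions deserve study. The dimension of our hard problems grows as $\epsilon$ decreases, and we have not determined the complexity for fixed $n$. Theorem \ref{lower} imposes no uniform bound on third derivatives and, as Assumption \ref{A2} permits, bounds the initial gap of only one endpoint function. Finally, the widths of our examples are not convex, and it would be useful to know how the picture changes for objectives with convex widths.

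\end{document}
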